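# Linear Convergence of the Inexact Projected Gradient Method for Sparse Quadratic Measurements Regression with an Arbitrary Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan, Wang and Yan (2019) showed that, under uniform s-regularity, the accumulation points of their inexact projected gradient method are stationary. We remove this assumption and obtain a linear rate. For every design and all observations outside an algebraic hypersurface, every run either converges linearly or escapes to infinity. Escape is impossible in phase retrieval and localization, where the method stops after $O(\log(1/\epsilon))$ iterations from any feasible start. With random gradient errors, a limit with $s$ nonzero entries is almost surely a local minimizer. The key fact is that the least squares loss of any quadratic map is Morse–Bott for generic data. This fails for cubic maps. We also show that escape can occur for an open set of observations even under uniform regularity.

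*Keywords*: Quadratic measurements regression; sparsity; Morse–Bott function; Łojasiewicz exponent; linear convergence.

## 1. Introduction

Many signals of interest are sparse and are observed only through quadratic functions. The quadratic measurements regression (QMR) model of Fan *et al.* (2018) describes this situation by

$$y_i=x^TA_ix+b_i^Tx+\varepsilon_i,\quad i=1,\dots,m,\qquad \|x\|_0\le s. \tag{1}$$

We call the symmetric $n\times n$ matrices $A_i$ and the vectors $b_i\in\mathbb R^n$ the *design*. Two instances will accompany us.

**Example 1 (Phase retrieval problem).** Here $y_i=\langle a_i,x\rangle^2+\varepsilon_i$, so that $A_i=a_ia_i^T$ and $b_i=0$.

**Example 2 (Localization problem).** A sensor at $p_i$ reports $\|x-p_i\|^2+\varepsilon_i$. After subtracting $\|p_i\|^2$, this is (1) with $A_i=I$ and $b_i=-2p_i$.

Put $Q(x)=(x^TA_ix+b_i^Tx)_{i=1}^m$. For fixed $1\le s\le n$ and $\lambda\ge0$, consider

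$$\min\ f(x):=\|Q(x)-y\|^2+\lambda\|x\|^2\quad\text{s.t.}\quad x\in S:=\{x\in\mathbb R^n:\|x\|_0\le s\}. \tag{2}$$

The main case is $\lambda=0$, for which Fan, Wang and Yan (2019) proposed the inexact sparse projected gradient (ISPG) algorithm. Their convergence theorem (Theorem 3 there) assumes uniform s-regularity. It concludes that the steps tend to zero and that accumulation points are stationary, and it gives no rate.

General theory goes further. The Kurdyka–Łojasiewicz inequality gives convergence of bounded descent sequences (Attouch *et al.*, 2013), and Bolte *et al.* (2018) used it for sparse quadratic inverse problems. For proximal gradient methods with line search, one accumulation point suffices (Jia *et al.*, 2023; Kanzow and Lehmann, 2024). This theory gives a linear rate if the Łojasiewicz exponent is $1/2$, which has to be established separately.

That exponent is known for sparse linear regression (Li and Pong, 2018), and Josz and Ouyang (2026) compute exponents for matrix factorization and related problems. Other fast rates rest on regularity or contraction assumptions (Zhou, 2022; Alcantara and Lee, 2022), on an isometry-type condition (Fan *et al.*, 2022), or on Gaussian designs with a good initial point (Cai *et al.*, 2020; Wen *et al.*, 2025).

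We show that the noise already present in (1) makes such assumptions unnecessary for a linear rate. Say that a statement holds for **generic** $y$ if it holds outside the zero set of a nonzero polynomial that depends only on the design, $s$ and $\lambda$. Such a statement holds almost surely whenever the noise vector has a density, however small the noise is. Our results are as follows.

- For every design and generic $y$, the restriction of $f$ to each support has exponent $1/2$ at every critical point (Theorem 1).
- Every ISPG run that does not escape to infinity therefore converges linearly. Escape never occurs in Examples 1 and 2, or for any design when $\lambda>0$. In these cases the standard $O(\epsilon^{-2})$ iteration bound improves to $O(\log(1/\epsilon))$, uniformly over initial points in a level set (Theorem 3).
- If the gradient errors have random directions, a limit with $s$ nonzero entries is almost surely a local minimizer, and the linear rate is kept (Theorem 4).
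- Neither the escape alternative, nor the exceptional set of observations, nor the restriction to degree two can be removed (Sec. 4).

The constants depend on the data and are not explicit. We do not claim global optimality of the limit.

The closest precedents of Theorem 1 are the fact that the squared distance from a generic point is a Morse function on a submanifold (Milnor, 1963), and the genericity theory of Drusvyatskiy *et al.* (2016). The former applies when $Q$ is an immersion. The latter adds a generic linear function of $x$ to the objective, which noise in $y$ does not supply. Here the Jacobian may drop rank arbitrarily, and critical points need not be isolated. To our knowledge, Theorem 1 is new in this generality.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $\Gamma$ is a subset of $\{1,\dots,n\}$ of size $s$. The vectors supported in $\Gamma$ form the subspace $\mathbb R^\Gamma$. We write $v_\Gamma$ and $\nabla_\Gamma f$ for the projections of $v$ and $\nabla f$ onto it.

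Section 2 studies the critical points and minimizers of (2). Section 3 analyzes the algorithm, and Sec. 4 contains applications and counterexamples.

## 2. Regularity, Existence and Uniqueness

### 2.1. *Generic regularity*

We first recall the assumption to be removed. Let $\mathbf A(x)=(A_1x,\dots,A_mx)^T$ and $\mathcal A(x)=(A_1x+b_1,\dots,A_mx+b_m)^T$. The Jacobian of $Q$ at $x$ is $\mathcal A(2x)$.

**Definition 1 (Fan, Wang and Yan, 2019).** $\mathcal A$ is *uniformly s-regular* if, for all $\Gamma$ and $x\in\mathbb R^\Gamma$, the columns of $\mathcal A(x)$ indexed by $\Gamma$ are linearly independent. For $\mathbf A$, the same is required only at $x\ne0$.

We use the following standard facts (Bochnak *et al.*, 1998, Chaps. 2 and 9).

**(S1)** Sets defined by first-order formulas in polynomial inequalities are semialgebraic. Each is a finite disjoint union of smooth semialgebraic manifolds, called strata.

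**(S2)** Let a polynomial map be restricted to a stratum. The points where its differential has rank at most $k$ have an image of dimension at most $k$ (Sard's theorem). Conversely, if the whole image has dimension at most $k$, then the rank is everywhere at most $k$.

**(S3)** A semialgebraic subset of $\mathbb R^m$ of dimension less than $m$ lies in the zero set of a nonzero polynomial.

The next lemma is the heart of the paper. Its conclusion (ii) is the Morse–Bott property.

**Lemma 1.** *Let $q:\mathbb R^d\to\mathbb R^m$ and $h:\mathbb R^d\to\mathbb R$ be polynomial maps of degree at most two. Let $J$ be the Jacobian of $q$, and put $\varphi_y=h+\frac12\|q-y\|^2$. For $y$ outside a semialgebraic set of dimension less than $m$, every critical point $\bar x$ of $\varphi_y$ has the following properties:*

(i) *$\ker\nabla^2\varphi_y(\bar x)\subseteq\ker J(\bar x)$;*

(ii) *$\bar x$ lies on a smooth manifold of critical points whose tangent space at $\bar x$ is $\ker\nabla^2\varphi_y(\bar x)$.*

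**Proof.** We treat the residual as a separate variable. Define

$$Z=\{(x,r)\in\mathbb R^d\times\mathbb R^m:\nabla h(x)+J(x)^Tr=0\},\qquad \Psi(x,r)=q(x)-r,$$

$$G(r)=\nabla^2h+\sum_{i=1}^m r_i\nabla^2q_i .$$

Since the degrees are at most two, the symmetric matrix $G(r)$ does not depend on $x$. A point $x$ is critical for $\varphi_y$ exactly when $(x,r)\in Z$ and $\Psi(x,r)=y$ for some $r$. In that case

$$\nabla^2\varphi_y(x)=J(x)^TJ(x)+G(r).$$

Every tangent vector $(\xi,\rho)$ at $(x,r)$ to a manifold contained in $Z$ satisfies

$$G(r)\xi+J(x)^T\rho=0,\qquad d\Psi(\xi,\rho)=J(x)\xi-\rho. \tag{3}$$

*Step 1: the kernel of the Hessian.* Stratify $Z$, and let $\Sigma_0$ be the union of the sets of critical values of $\Psi$ on the strata. By (S2), $\dim\Sigma_0<m$.

Let $(x,r)\in Z$ with $y=\Psi(x,r)\notin\Sigma_0$, and suppose $(J^TJ+G)\zeta=0$. For every $(\xi,\rho)$ tangent to the stratum through $(x,r)$, (3) gives

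$$\langle J\zeta,J\xi-\rho\rangle=-\langle G\zeta,\xi\rangle+\langle\zeta,G\xi\rangle=0.$$

The vectors $J\xi-\rho$ fill $\mathbb R^m$, so $J\zeta=0$, and then $G\zeta=0$. Thus

$$\ker\nabla^2\varphi_y(x)=\ker J(x)\cap\ker G(r), \tag{4}$$

which proves (i).

*Step 2: exclusion of rank drops.* For $(x,r)\in Z$, let $\nu(x,r)$ be the dimension of the subspace $J(x)\ker G(r)$. For $l=1,\dots,m$, define the semialgebraic sets

$$Z_l=\{(x,r)\in Z:\nu(x,r)\ge l\},\qquad R_l=\{r:(x,r)\in Z_l\text{ for some }x\},$$

$$Y_l=\{(x,r)\in Z:r\in R_l,\ \nu(x,r)\le l-1\}.$$

By (3), the component $\rho$ of a tangent vector is orthogonal to $J(x)\ker G(r)$. So the projection $(x,r)\mapsto r$ has rank at most $m-l$ on each stratum of $Z_l$. By (S2), $\dim R_l\le m-l$.

Now let $T$ be a tangent space of a stratum of $Y_l$, and let $T_0=\{(\xi,\rho)\in T:\rho=0\}$. The stratum projects into $R_l$, so $\dim(T/T_0)\le m-l$ by (S2). By (3), $d\Psi(T_0)\subseteq J(x)\ker G(r)$, which has dimension at most $l-1$. Therefore

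$$\dim d\Psi(T)\le(m-l)+(l-1)=m-1.$$

It follows that $\Sigma_l:=\Psi(Y_l)$ has dimension less than $m$.

*Step 3: the critical manifold.* Let $y\notin\Sigma_0\cup\dots\cup\Sigma_m$, let $\bar x$ be critical, and put $\bar r=q(\bar x)-y$. The equation defining $Z$ is affine in $x$, with linear part $G(r)$. Hence

$$W:=\{x:(x,\bar r)\in Z\}=\bar x+\ker G(\bar r).$$

The rank of $q|_W$ at $x$ is $\nu(x,\bar r)$. It is maximal at $\bar x$, because a larger value $l$ elsewhere on $W$ would put $(\bar x,\bar r)$ in $Y_l$. By lower semicontinuity, the rank is constant near $\bar x$.

By the constant rank theorem, $\mathcal M=\{x\in W:q(x)=q(\bar x)\}$ is a smooth manifold near $\bar x$, with tangent space $\ker J(\bar x)\cap\ker G(\bar r)$. Every $x\in\mathcal M$ satisfies $(x,\bar r)\in Z$ and $\Psi(x,\bar r)=y$, and so is critical. Together with (4), this proves (ii). □

The passage from the Morse–Bott property to a gradient inequality is well known; see Rebjock and Boumal (2023). We include it in the next proof.

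**Theorem 1.** *Let the design be arbitrary and $y$ generic. Let $\bar x\in\mathbb R^\Gamma$ satisfy $\nabla_\Gamma f(\bar x)=0$, and let $H$ be the Hessian of $f|_{\mathbb R^\Gamma}$ at $\bar x$. Then,*

(i) *there is $C$ such that $|f(x)-f(\bar x)|\le C\|\nabla_\Gamma f(x)\|^2$ for all $x\in\mathbb R^\Gamma$ near $\bar x$;*

(ii) *$\bar x$ is a local minimizer of $f|_{\mathbb R^\Gamma}$ if and only if $H\succeq0$;*

(iii) *if the columns of $\mathcal A(2\bar x)$ indexed by $\Gamma$ are independent, then $H$ is nonsingular and $\|\bar x\|_0=s$.*

**Proof.** For each of the finitely many $\Gamma$, apply Lemma 1 to $q=Q|_{\mathbb R^\Gamma}$ and $h=\frac\lambda2\|\cdot\|^2$, and use (S3).

Near $\bar x$, the critical manifold $\mathcal M$ is a graph over $\ker H$, and $f$ is constant on it. Each nearby $x\in\mathbb R^\Gamma$ can thus be written as $x=p+w$ with $p\in\mathcal M$ and $w\perp\ker H$. Here $p\to\bar x$ and $w\to0$ as $x\to\bar x$. Taylor expansion at $p$ gives

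$$\nabla_\Gamma f(x)=Hw+o(\|w\|),\qquad f(x)-f(\bar x)=\tfrac12w^THw+o(\|w\|^2).$$

Since $H$ is invertible on $(\ker H)^\perp$, both (i) and (ii) follow.

In (iii), nonsingularity follows from Lemma 1(i). For $j\in\Gamma$, consider the set of $(x,r)\in Z$ with $x_j=0$ and $\operatorname{rank}J(x)=s$. Tangent vectors to its strata satisfy $\xi_j=0$ and $J^T\rho=-G\xi$, so its dimension is at most $(s-1)+(m-s)<m$. A generic $y$ lies outside its image under $\Psi$, and hence $\bar x_j\neq0$. □

**Remark 1.** The choice $s=n$ is allowed. Theorem 1 therefore covers every unconstrained quadratic least squares problem. This includes factorized matrix sensing and completion with any measurement operator and any factor width.

### 2.2. *Existence and uniqueness*

Without regularity, $f$ may be constant along some directions. Define

$$\mathcal N=\{u:\lambda u=0,\ A_iu=0,\ b_i^Tu=0\ \text{for all }i\},\qquad S_R=\{x\in S:\operatorname{dist}(x,\mathcal N)\le R\}.$$

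The function $f$ is invariant under translation by $\mathcal N$. So $f$ and its derivatives are bounded on every set on which $\operatorname{dist}(\cdot,\mathcal N)$ is bounded.

On $\mathbb R^\Gamma$, the seminorms $\operatorname{dist}(\cdot,\mathcal N)$ and $\operatorname{dist}(\cdot,\mathcal N\cap\mathbb R^\Gamma)$ have the same kernel and are therefore equivalent. Hence

$$S_R\cap\mathbb R^\Gamma\subseteq K+(\mathcal N\cap\mathbb R^\Gamma)\quad\text{for some compact }K\subset\mathbb R^\Gamma. \tag{5}$$

**Definition 2.** Problem (2) is *essentially coercive* if each level set $\{x\in S:f(x)\le c\}$ lies in some $S_R$.

This property does not depend on $y$, and it allows unbounded level sets.

**Proposition 1.** *Problem (2) is essentially coercive in each of the following cases:*

(a) *$\lambda>0$;*

(b) *for each $i$, either $A_i=0$, or $A_i$ is semidefinite and $b_i$ lies in its range;*

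(c) *no nonzero $u\in S$ satisfies $u^TA_iu=0$ for all $i$. This holds if $\mathbf A$ is uniformly s-regular.*

**Proof.** Case (a) is clear, so let $\lambda=0$.

In case (b), if $A_i\ne0$, write $b_i=2A_ic_i$. Then $Q_i(x)=(x+c_i)^TA_i(x+c_i)-c_i^TA_ic_i$, so a bound on $|Q_i(x)|$ bounds $\|A_ix\|$ and $|b_i^Tx|$. The same is trivially true if $A_i=0$. Thus the seminorm $\sum_i(\|A_ix\|+|b_i^Tx|)$, whose kernel is $\mathcal N$, is bounded on level sets.

In case (c), compactness gives $c,C>0$ with $\|Q(x)\|\ge c\|x\|^2-C\|x\|$ on $S$. The last assertion follows from $\mathbf A(u)u=(u^TA_iu)_i$. □

The next result extends the uniqueness theorem of Fan, Wang and Yan (2019) from zero optimal value to noisy data. Its proof is the classical argument for almost-everywhere uniqueness of nearest points.

**Theorem 2.** *If (2) is essentially coercive, it has a minimizer for every $y$. For any design and generic $y$, all minimizers have the same value of $Q$. In particular, for generic $y$ and $2s\le n$, there is at most one minimizer if $\mathcal A$ is uniformly $2s$-regular. The same holds up to sign if all $b_i=0$ and $\mathbf A$ is uniformly $2s$-regular.*

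**Proof.** Existence follows from (5) and translation invariance. The function

$$g(y)=\inf_{x\in S}\{\|Q(x)\|^2+\lambda\|x\|^2-2\langle y,Q(x)\rangle\}$$

is finite, concave and semialgebraic, so it is differentiable at generic $y$. At such $y$, each minimizer $x$ satisfies $\nabla g(y)=-2Q(x)$. The remaining claims follow from $Q(x)-Q(x')=\mathcal A(x+x')(x-x')$. □

We finish this section with a form of the gradient inequality that is not tied to one critical point. Let $V$ consist of $0$ and the critical values of all the restrictions $f|_{\mathbb R^\Gamma}$. By (S2), $V$ is finite.

**Lemma 2.** *For every $y$ and $R$, there are $C>0$ and $\theta\in[\frac12,1)$ such that*

$$\operatorname{dist}(f(x),V)^\theta\le C\|\nabla_\Gamma f(x)\|\quad\text{for all }\Gamma\text{ and all }x\in S_R\cap\mathbb R^\Gamma. \tag{6}$$

*For generic $y$, one can take $\theta=\frac12$ for every $R$.*

**Proof.** By (5), it suffices to consider a compact subset of each $\mathbb R^\Gamma$. Near a noncritical point, (6) holds with any exponent.

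Near a critical point $\bar x$, the inequality of Łojasiewicz (1963) for analytic functions gives $|f(x)-f(\bar x)|^\theta\le C\|\nabla_\Gamma f(x)\|$ for some $\theta\in[\frac12,1)$. For generic $y$, Theorem 1(i) gives $\theta=\frac12$.

Take a finite subcover and the largest exponent. This is allowed because $\operatorname{dist}(f,V)$ is bounded on the compact set. □

## 3. Optimization Algorithm

Let $P_S(v)$ be the set of points of $S$ nearest to $v$. Each has the form $v_\Gamma$, where $\Gamma$ indexes $s$ entries of largest magnitude. A point $x$ is *stationary* if

$$x\in P_S(x-\tau\nabla f(x))\quad\text{for some }\tau>0.$$

In that case $x\in\mathbb R^\Gamma$ and $\nabla_\Gamma f(x)=0$ for some $\Gamma$.

**Algorithm (ISPG):**

**Step 0.** Fix $\gamma,\alpha\in(0,1)$, $\delta>2\beta\ge0$ and $\epsilon\ge0$. Take $x^0\in S$ and $x^{-1}\in\mathbb R^n$, and set $k=0$.

**Step 1.** (a) Take any $e^k$ with $\|e^k\|\le\beta\|x^k-x^{k-1}\|$, and put $z^k=\nabla f(x^k)+e^k$.

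(b) Try $\tau_k=\gamma,\gamma\alpha,\gamma\alpha^2,\dots$ until the computed point $x^{k+1}\in P_S(x^k-\tau_kz^k)$ satisfies

$$f(x^k)-f(x^{k+1})\ge\frac\delta2\|x^{k+1}-x^k\|^2+\langle x^{k+1}-x^k,e^k\rangle. \tag{7}$$

**Step 2.** If $\|x^{k+1}-x^k\|\le\epsilon\max\{1,\|x^k\|\}$, stop. If not, increase $k$ and repeat Step 1.

The method of Fan, Wang and Yan (2019) is the case $x^{-1}=x^0$ and $e^k=\beta_k(x^k-x^{k-1})$ with $\beta_k\in[0,\beta]$. A *run* is an infinite sequence produced with the stopping test switched off. We write

$$d^k=x^k-x^{k-1},\qquad D_k=(\|d^k\|^2+\|d^{k+1}\|^2)^{1/2},\qquad c_0=\frac{\delta-2\beta}4,$$

$$E_k=f(x^k)+\frac\delta4\|d^k\|^2,\qquad \Delta_k=E_k-E_{k+1}.$$

Energies of this form are standard for inertial methods (Ochs *et al.*, 2014).

**Lemma 3.** *The line search always terminates, and*

$$\Delta_k\ge c_0D_k^2. \tag{8}$$

*Moreover, given $R$ and $\bar E$, there are $\underline\tau>0$, $C_0>1$ and $\theta\in[\frac12,1)$ such that, whenever $E_0\le\bar E$ and $x^k\in S_R$,*

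(i) *$\tau_k\ge\underline\tau$;*

(ii) *$\|\nabla_\Gamma f(x^{k+1})\|\le C_0D_k$, where $\Gamma$ is the index set retained in computing $x^{k+1}$;*

(iii) *$\operatorname{dist}(t,V)^{2\theta}\le C_0\Delta_k$ for all $t\in[E_{k+1},E_k]$.*

*For generic $y$, one can take $\theta=\frac12$.*

**Proof.** Let $x^k+d$ be a trial point with step size $\tau$. Since $x^k\in S$, we have $\|d+\tau z^k\|\le\|\tau z^k\|$. Hence

$$\|d\|\le2\|z^k\|,\qquad \langle z^k,d\rangle\le-\frac{\|d\|^2}{2\tau}.$$

If $L$ bounds $\|\nabla^2f\|$ on the ball of radius $2\|z^k\|$ about $x^k$, then

$$f(x^k)-f(x^k+d)\ge\Big(\frac1{2\tau}-\frac L2\Big)\|d\|^2+\langle d,e^k\rangle.$$

So (7) holds once $\tau\le1/(L+\delta)$, and $\tau_k\ge\min\{\gamma,\alpha/(L+\delta)\}$. Inserting $|\langle d^{k+1},e^k\rangle|\le\frac\beta2D_k^2$ in (7) gives (8).

Now let $E_0\le\bar E$ and $x^k\in S_R$. By (8), $c_0D_k^2\le\Delta_k\le\bar E$. Thus $\|z^k\|$ and $L$ are bounded in terms of $R$ and $\bar E$, which proves (i).

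Since $d^{k+1}_\Gamma=-\tau_kz^k_\Gamma$, we have

$$\|\nabla_\Gamma f(x^{k+1})\|\le(\underline\tau^{-1}+L)\|d^{k+1}\|+\beta\|d^k\|,$$

which proves (ii).

The point $x^{k+1}$ lies in $S_{R'}\cap\mathbb R^\Gamma$ with $R'=R+(\bar E/c_0)^{1/2}$. Lemma 2, (ii) and (8) give $\operatorname{dist}(f(x^{k+1}),V)^{2\theta}\le C\Delta_k$. For $t\in[E_{k+1},E_k]$, we also have

$$|t-f(x^{k+1})|\le\Big(1+\frac\delta{4c_0}\Big)\Delta_k.$$

As $2\theta\ge1$ and $\Delta_k\le\bar E$, (iii) follows after enlarging $C_0$. □

We now state the main result. Part (i) follows the Kurdyka–Łojasiewicz scheme cited in Sec. 1. The idea of estimating a trajectory across finitely many critical values also appears in Josz (2023). The new conclusions are (ii) and the bound in (iii).

**Theorem 3.** *Let the design be arbitrary.*

(i) *For every $y$ and every run, $\|x^{k+1}-x^k\|\to0$. Either $\operatorname{dist}(x^k,\mathcal N)\to\infty$, or the run has finite length and converges to a stationary point $\hat x$.*

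(ii) *For generic $y$, every convergent run converges linearly: there are $C>0$ and $\varrho\in(0,1)$ such that*

$$\|x^k-\hat x\|\le C\varrho^k\quad\text{for all }k\ge0.$$

(iii) *If (2) is essentially coercive, every run converges. If in addition $y$ is generic, then for each $\bar E$ there is $C_0$ such that every run with $E_0\le\bar E$ satisfies*

$$\#\{k:D_k>\epsilon\}\le2(C_0+1)\,|V|\,\log\Big(1+\frac{\bar E}{c_0\epsilon^2}\Big)\quad\text{for all }\epsilon>0. \tag{9}$$

*In particular, ISPG stops after $O(\log(1/\epsilon))$ iterations.*

*The exceptional set of $y$ is independent of the initial points, the errors and the parameters in Step 0. All of these may therefore be chosen using $y$.*

**Proof.** (i) By (8), $E_k$ decreases to some $E_\infty\ge0$, and $D_k\to0$. Suppose that $\operatorname{dist}(x^k,\mathcal N)$ does not tend to infinity. Choose $R$ with $x^k\in S_{R-1}$ for infinitely many $k$. Whenever $x^k\in S_R$, (8) and Lemma 3(iii) give

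$$\|d^{k+1}\|\le\sqrt{\frac{\Delta_k}{c_0}}\le\sqrt{\frac{C_0}{c_0}}\int_{E_{k+1}}^{E_k}\operatorname{dist}(t,V)^{-\theta}\,dt. \tag{10}$$

The integrand is locally integrable, because $V$ is finite and $\theta<1$. We can therefore choose $k_0$ with $x^{k_0}\in S_{R-1}$ and

$$\sqrt{\frac{C_0}{c_0}}\int_{E_\infty}^{E_{k_0}}\operatorname{dist}(t,V)^{-\theta}\,dt<1.$$

Summing (10) shows by induction that all later iterates lie in $S_R$, and that $\sum_{k\ge k_0}\|d^{k+1}\|<1$. Thus $x^k$ converges to some $\hat x$, and $E_\infty=f(\hat x)$.

By Lemma 3(i), the step sizes take finitely many values, so some value $\tau$ occurs infinitely often. Since $e^k\to0$ and $P_S$ has a closed graph, $\hat x\in P_S(\hat x-\tau\nabla f(\hat x))$.

(ii) A convergent run lies in some $S_R$, and now $\theta=\frac12$. Lemma 3(iii) gives $\operatorname{dist}(E_k,V)\le C_0\Delta_k\to0$, so $E_\infty\in V$. For large $k$, it follows that

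$$E_k-E_\infty=\operatorname{dist}(E_k,V)\le C_0(E_k-E_{k+1}).$$

Hence $E_{k+1}-E_\infty\le(1-C_0^{-1})(E_k-E_\infty)$. By (8), $\|d^{k+1}\|^2\le(E_k-E_\infty)/c_0$. Summing the geometric tail proves (ii) with $\varrho=(1-C_0^{-1})^{1/2}$.

(iii) Since $f(x^k)\le E_0$, all runs with $E_0\le\bar E$ stay in one set $S_R$. They converge by (i), and Lemma 3 applies to them with the same constants.

Let $y$ be generic and $D_k>\epsilon$. Then $c_0\epsilon^2<\Delta_k$, and Lemma 3(iii) yields

$$\int_{E_{k+1}}^{E_k}\frac{dt}{\operatorname{dist}(t,V)+c_0\epsilon^2}\ge\frac1{C_0+1}.$$

These intervals have disjoint interiors and lie in $[0,\bar E]$. The sum of the integrals is therefore at most

$$\sum_{v\in V}\int_0^{\bar E}\frac{dt}{|t-v|+c_0\epsilon^2}\le2|V|\log\Big(1+\frac{\bar E}{c_0\epsilon^2}\Big).$$

This proves (9). □

A stationary point may be a saddle. Avoidance of saddles by noise goes back to Pemantle (1990). Random initialization works for fixed step sizes (Lee *et al.*, 2019) and for a modified Armijo rule (Muşat and Boumal, 2025). We use the freedom in $e^k$ instead. These errors shrink with the steps, so the line search is unchanged and Theorem 3 still applies.

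**Theorem 4.** *Let the design be arbitrary, and fix a generic $y$. Let $\beta>0$ and $x^{-1}\ne x^0$, and break ties in $P_S$ by a fixed rule. Take*

$$e^k=\beta\|x^k-x^{k-1}\|\,\omega^k,$$

*where the $\omega^k$ are independent and uniform in the unit ball of $\mathbb R^n$. Then, almost surely, if the run converges to a point $\hat x$,*

(i) *$\hat x$ is a local minimizer of (2) whenever $\|\hat x\|_0=s$;*

(ii) *$\hat x$ is a strict local minimizer with $\|\hat x\|_0=s$ whenever $\mathcal A$ is uniformly s-regular. The same holds if all $b_i=0$, $\mathbf A$ is uniformly s-regular and $E_0<f(0)$.*

**Proof.** (i) We first record two almost sure properties of the run.

First, $d^k\ne0$ for all $k$. Indeed, $d^{k+1}=0$ forces some coordinate of $z^k$ to vanish, and this has conditional probability zero when $d^k\ne0$.

Second, let $u$ be a normalized nonzero rational vector, and let $T\ge2$ be an integer. Put $\sigma_k=1$ if $\langle u,\nabla f(x^k)\rangle\ge0$, and $\sigma_k=-1$ otherwise. Consider the event

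$$\sigma_k\langle u,\omega^j\rangle\ge\tfrac12\quad\text{for }j=k,\dots,k+T-1. \tag{11}$$

By symmetry, its conditional probability given $\omega^0,\dots,\omega^{k-1}$ is a positive constant. The events for $k=T,2T,\dots$ are thus independent, and infinitely many of them occur almost surely. This holds simultaneously for the countably many pairs $(u,T)$.

Fix an outcome with both properties. Suppose that $\hat x$ has support $\Gamma$ of size $s$ and is not a local minimizer. Near $\hat x$, the set $S$ coincides with $\mathbb R^\Gamma$. By Theorem 1(ii), the Hessian of $f|_{\mathbb R^\Gamma}$ at $\hat x$ has a unit eigenvector $v$ with eigenvalue $-\kappa<0$. For large $j$, the support of $x^j$ is $\Gamma$, and

$$d^{j+1}=-\tau_j(\nabla_\Gamma f(x^j)+e^j_\Gamma),\qquad\underline\tau\le\tau_j\le1. \tag{12}$$

Theorem 1(i) and Lemma 3(ii) give $E_{k+1}-E_\infty\le CD_k^2$ for large $k$. By (8) and (12), there is then $C_1$ such that

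$$D_j+\|\nabla_\Gamma f(x^j)\|\le C_1D_k\quad\text{for all large }k\text{ and all }j\ge k. \tag{13}$$

Put $c=\kappa\underline\tau\beta/4$. Choose a normalized rational $u\in\mathbb R^\Gamma$ and an integer $T\ge2$ with

$$\|u-v\|\le\min\Big\{\frac14,\frac c{2(1+\kappa)^2C_1}\Big\},\qquad\frac c2(1+\kappa\underline\tau)^{T-2}>C_1.$$

Let $k\to\infty$ through indices satisfying (11), and put $t_j=\sigma_k\langle v,\nabla f(x^j)\rangle$. By the definition of $\sigma_k$ and (13),

$$t_k\ge-\|u-v\|\,C_1D_k.$$

For $k\le j<k+T$, we have $\sigma_k\langle v,\omega^j\rangle\ge\frac14$. Taylor's formula, (12) and (13) therefore give

$$t_{j+1}=t_j-\kappa\sigma_k\langle v,d^{j+1}\rangle+o(D_k)\ge(1+\kappa\tau_j)t_j+c\|d^j\|-o(D_k).$$

Since $\|d^k\|+\|d^{k+1}\|\ge D_k$, two applications yield $t_{k+2}\ge\frac c2D_k-o(D_k)$. The remaining $T-2$ applications yield

$$t_{k+T}\ge\frac c2(1+\kappa\underline\tau)^{T-2}D_k-o(D_k).$$

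As $D_k>0$, this contradicts (13) for large $k$.

(ii) In the second case, $f(\hat x)\le E_0<f(0)$, so $\hat x\ne0$. In both cases, then, Theorem 1(iii) applies. Thus $\|\hat x\|_0=s$ and the restricted Hessian is nonsingular. By (i), it is positive definite. □

## 4. Examples

In this section $\lambda=0$. We return to the two applications and then show that Theorem 3 is sharp in three respects.

**Example 1 (Continued).** Let $a_1,\dots,a_m$ be arbitrary, with no condition on their number or their linear dependencies, and let the noise have a density. Proposition 1(b) applies. Almost surely, every run converges linearly and satisfies (9). The same holds for intensities of complex linear forms in $x$, such as Fourier intensities, because their matrices are positive semidefinite.

**Example 2 (Continued).** Proposition 1(b) gives the same conclusions for every placement of the sensors. The sensors need be neither centered nor s-regular.

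The alternative of escape in Theorem 3(i) cannot be dropped, even for generic $y$ and a uniformly regular design.

**Proposition 2.** *Let $5\le s\le n$ and $m=n+2$. There are a design with $\mathcal A$ uniformly s-regular and a nonempty open set of observations for which (2) has no minimizer. For these observations, every run with $x^{-1}=x^0$ in a certain nonempty level set satisfies $\|x^k\|\to\infty$.*

**Proof.** Write $x=(u_1,u_2,v,w,t,x_6,\dots,x_n)$, and let

$$Q(x)=(u_1,\ u_2,\ u_1v,\ v-u_1t,\ u_2t,\ w-v^2,\ t-w^2,\ x_6,\dots,x_n).$$

Let $\xi$ lie in the kernel of the Jacobian. The first four rows give $\xi_1=\xi_2=0$, $u_1\xi_3=0$ and $\xi_3=u_1\xi_5$. Hence $\xi_3=0$, whether or not $u_1=0$. The remaining rows then give $\xi=0$. So $\mathcal A$ is uniformly s-regular.

For small $\eta>0$, let $y$ lie in the open ball of radius $\eta/2$ about $(0,0,-\eta,0,1,0,\dots,0)$. Put

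$$X=\{x\in S:\|Q(x)-y\|\le2\eta\}.$$

This set contains $(v^{-3},v^{-4},v,v^2,v^4,0,\dots,0)$ for large $v$. On $X$, the quantities

$$a=w-v^2,\qquad b=t-w^2,\qquad c=v-u_1t,\qquad p=u_2t$$

satisfy $|a|,|b|,|c|,|p-1|\le3\eta$, and also $|u_2|\le3\eta$. Thus $|t|\ge(1-3\eta)/(3\eta)$. Since $t=(v^2+a)^2+b$, it follows that $|v|\to\infty$ uniformly on $X$ as $\eta\to0$.

Where $t\ne0$, we may use $(v,a,b,c,p)$ as coordinates in place of the first five entries, with $u_1=(v-c)/t$ and $u_2=p/t$. For small $\eta$, these five entries are nonzero on $X$, and $u_1v>0$. In the new coordinates,

$$\partial_vu_1=O(v^{-4}),\qquad\partial_vu_2=O(|v|^{-5}),\qquad\partial_v(u_1v)=-2v^{-3}+O(v^{-4}),$$

with absolute implied constants. The other components of $Q$ do not depend on $v$. On $X$ we have $\eta/2\le u_1v-y_3\le2\eta$, and so

$$\tfrac12\partial_vf=-2(u_1v-y_3)v^{-3}+O(\eta v^{-4})\ne0$$

if $\eta$ is small enough.

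Thus, at every point of $X$, the gradient has a nonzero entry on the support. So $X$ contains neither a minimizer nor a stationary point. Since $X$ is a nonempty level set, (2) has no minimizer. A run with $x^{-1}=x^0\in X$ stays in the closed set $X$, and it must escape by Theorem 3(i). □

**Remark 2.** Proposition 2 contradicts Lemma 1, the existence part of Theorem 1, and Lemma 3(ii) of Fan, Wang and Yan (2019) when linear terms are present. Under Gaussian noise, the failure has positive probability. The last estimate in the proof of their Lemma 1 is not uniform in the direction $u/\|u\|$. Their purely quadratic case is unaffected, and the assertions of their Theorem 3 follow from Theorem 3(i) above.

**Example 3 (Exceptional observations).** Let $Q(x)=(x_1,\dots,x_n,\|x\|^2)$ and $y=(0,\dots,0,\frac12)$. The design is uniformly s-regular, and $f(x)=\|x\|^4+\frac14$. If $e^k=0$ and $0<\|x^0\|\le\frac14$, then

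$$x^{k+1}=(1-4\tau_k\|x^k\|^2)x^k.$$

This gives $\|x^{k+1}\|^{-2}\le\|x^k\|^{-2}+16$. The run converges to $0$ no faster than order $k^{-1/2}$. So Theorem 3(ii) cannot hold for all $y$.

**Example 4 (Cubic measurements).** Let $n=s=m=1$ and $f(x)=(x^3-y)^2$, with any $y>0$. With $e^k=0$,

$$x^{k+1}=x^k+6\tau_k(x^k)^2\big(y-(x^k)^3\big).$$

From any negative start sufficiently close to $0$, the iterates increase to $0$, and $1/|x^k|$ has bounded increments. Convergence is no faster than order $1/k$. The limit has zero Hessian and is not a local minimizer. Thus Theorem 1 and Theorem 3(ii) both fail on an open set of observations once measurements of degree three are allowed.
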